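# On the uniqueness of the robust modal ellipsoid of a log-concave law, with application to functional modal regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode; Functional statistics; Log-concave density; Minimum volume ellipsoid; Minimum covariance determinant; S-estimator.

**Abstract.** The quantile-based estimator of the conditional mode looks for the shortest interval with a given probability. For a vector response, its affine equivariant counterparts are the minimum volume ellipsoid, the minimum covariance determinant and the biweight S-estimator. Their population targets have been known to be unique under symmetry assumptions, which exclude the skewed laws that motivate modal regression. We prove that all three are unique for every log-concave density with a single mode, in every dimension $p\ge2$ and at every coverage level in $(0,1)$. For the last two, the population estimating equations have no other solution. The proof rests on a version of the (B)-inequality that needs no symmetry. As an application, we obtain the almost complete convergence, with rate, of the conditional biweight estimator at a fixed coverage level, when the regressor is functional, the conditional law at the point of interest is log-concave with a single mode, and outlying responses carry a small share of the kernel weight.

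## 1. Introduction

Modal regression predicts a response by its most likely value given the regressor. It is most useful when the conditional law is skewed or when the sample contains outliers (see Ferraty and Vieu (2006) for functional regressors). Following Ota *et al.* (2019), Azzi *et al.* (2022) estimate the conditional mode by minimizing an increment $t(\alpha+b|x)-t(\alpha-b|x)$ of the conditional quantile function. This amounts to finding the shortest interval with conditional probability $2b$, as in Venter (1967). They ask whether estimators of this type can be made more accurate while remaining robust.

Here we consider a response in $\mathbb R^p$, $p\ge2$. Small sets with a prescribed probability have long served to define multivariate modes and quantiles (Sager (1978), Einmahl and Mason (1992)). Among ellipsoids, the smallest such set is the minimum volume ellipsoid (MVE) of Rousseeuw (1985). Its smoother versions, the minimum covariance determinant (MCD) and the S-estimators, were designed to gain accuracy while keeping a high breakdown point.

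The difficulty is to know whether these estimators have a well-defined target. On the line, the shortest interval is a level set of a strictly unimodal density. In higher dimension the level sets need not be ellipsoids, and the optimization problem is not convex. Uniqueness was proved for unimodal elliptical laws by Davies (1987) and Butler *et al.* (1993). Tatsuoka and Tyler (2000) extended it, for the S-functionals and the MVE, to wider classes of symmetric laws. They also gave symmetric, strictly unimodal laws with several MVEs. For general laws, the asymptotic theory takes uniqueness and a nonsingularity condition as hypotheses (Lopuhaä (1989), Cator and Lopuhaä (2012)).

The same question arises in convex geometry, for the ellipsoid of given volume that has the largest intersection with a convex body (Artstein-Avidan and Katzin (2018), Artstein-Avidan and Putterman (2022)). For symmetric bodies it is tied to the (B)-inequality. This inequality was proved for Gaussian measures by Cordero-Erausquin *et al.* (2004), and for rotation invariant log-concave measures by Cordero-Erausquin and Rotem (2023), the work closest to ours. It is false without symmetry.

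We show that the inequality holds for every log-concave density once the ellipsoid is optimally translated, and we analyse the case of equality. This gives the uniqueness of the MVE, the MCD and the biweight S-functional at every log-concave density with a single mode, together with the nonsingularity needed for the last of these. To our knowledge, no uniqueness theorem was available for a general class of skewed laws.

Section 2 introduces the model and Section 3 states the results, which are proved in Section 4. Section 5 gives examples and Section 6 contains some comments.

## 2. The model

Let $p\ge2$ and let $\mathbb B_p$ be the closed unit ball of $\mathbb R^p$. An ellipsoid is a set $E=z+T\mathbb B_p$ with $T$ invertible. We identify it with its centre $z$ and its scatter matrix $\Sigma=TT^\top$. For $k\in\{0,\frac12,1,\frac32,\dots\}$ and a probability $P$ on $\mathbb R^p$, put

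$$H_k(y)=(1-|y|^2)^k\,\mathbb 1_{\{|y|\le1\}},\qquad M_P(E)=\int H_k\big(T^{-1}(y-z)\big)\,P(dy).$$

For $\beta\in(0,1)$, a **$\beta$-modal ellipsoid** of $P$ is a solution of

$$\min\ \operatorname{vol}(E)\quad\text{subject to}\quad M_P(E)\ge\beta. \tag{1}$$

The choice $k=0$ gives the MVE, and $k=3$ gives the S-functional with Tukey's biweight.

We call $E$ **optimal** if it maximizes $M_P$ among the ellipsoids with the same volume. These are the M-functionals with auxiliary scale of Tatsuoka and Tyler (2000). For $k\ge1$, we call $E$ **stationary** if $M_P(E)>0$ and $Z=T^{-1}(Y-z)$, with $Y\sim P$, satisfies

$$\mathbb E[H_{k-1}(Z)Z]=0,\qquad \mathbb E[H_{k-1}(Z)ZZ^\top]\ \text{ is a multiple of }I_p. \tag{2}$$

When $P$ has a density, these are the first-order conditions for optimality.

The MCD minimizes $\det\operatorname{Cov}(Y\mid Y\in S)$ over the sets $S$ with $P(S)=\beta$. When $P$ has a density, a minimizer exists, and every minimizer coincides $P$-almost everywhere with an ellipsoid satisfying

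$$P(E)=\beta,\qquad \mathbb E[Y\mid Y\in E]=z,\qquad \operatorname{Cov}(Y\mid Y\in E)\ \text{ is a multiple of }\Sigma \tag{3}$$

(Butler *et al.* (1993), Cator and Lopuhaä (2012)).

Now let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R^p$, where $(\mathcal F,d)$ is a semi-metric space. Let $P_x$ be a regular version of the law of $Y$ given $X=x$. For a fixed $x$, a kernel $K$ and a bandwidth $a_n$, set

$$w_i=\frac{K(a_n^{-1}d(x,X_i))}{\sum_l K(a_n^{-1}d(x,X_l))},\qquad \widehat P_x=\sum_{i=1}^n w_i\,\delta_{\widetilde Y_i}.$$

The recorded response $\widetilde Y_i$ equals $Y_i$, except on a set of indices of total weight at most $\varepsilon_n$, where it is arbitrary. This set may depend on the data.

We write $(\theta_\beta(x),\Sigma_\beta(x))$ for a solution of (1) under $P_x$, and $(\widehat\theta_\beta(x),\widehat\Sigma_\beta(x))$ for a solution under $\widehat P_x$. On the line, with $k=0$ and $\beta=2b_n$, the latter corresponds to the shortest interval used by Azzi *et al.* (2022).

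## 3. Main results

Until Theorem 3, $P$ has a log-concave density $f$, taken upper semicontinuous, and $M=M_P$. We put $f^*=\max f$ and call an ellipsoid **flat** if $f=f^*$ on it. Finally,

$$G(T)=\max_{z\in\mathbb R^p}M(z+T\mathbb B_p).$$

**Theorem 1.** *For every log-concave density, every invertible $T$ and every symmetric $A$, the function $t\mapsto\log G(Te^{tA})$ is concave on $\mathbb R$.*

When $f$ is even, the maximum is attained at $z=0$ and Theorem 1 is due to Cordero-Erausquin and Rotem (2023).

**Theorem 2.** *Let $f$ be a log-concave density.*

*(i) If $E$ is optimal, is not flat and satisfies $M(E)<1$, then it is the only optimal ellipsoid of its volume.*

*(ii) If $E=z+T\mathbb B_p$ is as in (i) and $k>2$, then the function $(v,A)\mapsto M(z+Tv+Te^A\mathbb B_p)$, with $A$ symmetric and $\operatorname{tr}A=0$, has a negative definite Hessian at $(0,0)$.*

*(iii) If $k\ge1$, every stationary ellipsoid is optimal.*

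**Corollary 1.** *Let $f$ be log-concave and suppose that $\{f=f^*\}$ has empty interior, as is the case when the mode is unique. Let $\beta\in(0,1)$.*

*(a) There is exactly one $\beta$-modal ellipsoid. If $k\ge1$, it is the only solution of (2) with $M(E)=\beta$.*

*(b) The system (3) has exactly one solution. In particular, the MCD is unique.*

The John ellipsoid of a convex body is the largest ellipsoid it contains. Its Löwner ellipsoid is the smallest one containing it. Theorem 2(i), with $k=0$ and a uniform density, gives the following.

**Corollary 2.** *Let $L\subset\mathbb R^p$ be any convex body, and let $V$ lie strictly between the volumes of its John and Löwner ellipsoids. Exactly one ellipsoid of volume $V$ maximizes $\operatorname{vol}(L\cap E)$.*

For the regression problem, $C$ and $C'$ denote generic positive constants and we use the following conditions.

**(H1)** $\phi_x(r)=\mathbb P(d(x,X)<r)>0$ for all $r>0$.

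**(H2)** $P_x$ has a log-concave density with a unique mode $\theta(x)$. For some $\nu>0$ and all $x'$ in a neighbourhood of $x$, $\sup_S|P_{x'}(S)-P_x(S)|\le Cd^\nu(x,x')$, the supremum being over Borel sets.

**(H3)** $K$ vanishes outside $[0,1)$, and $C'\le K\le C$ on $[0,1)$.

**(H4)** $a_n\to0$ and $\log n/(n\phi_x(a_n))\to0$.

Log-concavity is required only at the point $x$, and the density need not be differentiable. Put

$$r_n=a_n^\nu+\varepsilon_n+\Big(\frac{\log n}{n\phi_x(a_n)}\Big)^{1/2}.$$

We say that a statement holds almost completely (a.co.) if the probabilities that it fails are summable in $n$.

**Theorem 3.** *Assume (H1)–(H4) and let $k\ge3$ be an integer.*

*(i) For each $\beta\in(0,1)$ there is $\varepsilon_0>0$ such that, if $\varepsilon_n\le\varepsilon_0$, then a.co. the estimator exists, is unique and satisfies*
$$|\widehat\theta_\beta(x)-\theta_\beta(x)|+\|\widehat\Sigma_\beta(x)-\Sigma_\beta(x)\|\le Cr_n.$$

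*(ii) If $\limsup\varepsilon_n<\min(\beta,1-\beta)$, then a.co. the estimator exists and lies in a fixed compact set of ellipsoids.*

*(iii) We have $\theta_\beta(x)\to\theta(x)$ as $\beta\to0$. If $\beta_n\to0$ and $r_n/\beta_n\to0$, then $\widehat\theta_{\beta_n}(x)\to\theta(x)$ a.co.*

**Remark 1.** The rate in (i) concerns the centre $\theta_\beta(x)$ at a fixed level $\beta$. For a skewed law this centre generally differs from the mode. For the mode itself we prove consistency only.

## 4. Proofs

### 4.1. Reduction to the unit ball

We use three elementary facts.

**(F1)** For $c>0$ and $V<\infty$, the set $\{E: M(E)\ge c,\ \operatorname{vol}(E)\le V\}$ is compact. Indeed, if $s$ is the smallest semi-axis of $E$, then $P(E)\le P(|Y|>R)+CR^{p-1}s$ for all $R$. So $s$ is bounded below, the largest semi-axis is bounded above, and $E$ meets a fixed ball. Moreover $M$ is continuous. In particular, optimal and $\beta$-modal ellipsoids exist.

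**(F2)** By polar decomposition, every ellipsoid with the same volume as $T\mathbb B_p$ has the form $z+Te^A\mathbb B_p$, with $A$ symmetric and $\operatorname{tr}A=0$.

**(F3)** Suppose that a concave function lies above a function differentiable at $0$ and agrees with it at $0$. Then it is differentiable at $0$, with the same derivative.

Let $N=p+2k$, and let $\mathbb B$ and $\mathbb S$ be the unit ball and the unit sphere of $\mathbb R^N$. Write $y=(y',y'')\in\mathbb R^p\times\mathbb R^{2k}$. The **lift** of $f$ at $(z,T)$ is the log-concave function

$$g(y)=c_k\,|\det T|\,f(z+Ty'),$$

where $1/c_k$ is the volume of the unit ball of $\mathbb R^{2k}$ and $c_0=1$. This is a classical device, used for a related purpose by Ivanov and Naszódi (2022). We extend vectors of $\mathbb R^p$ and symmetric $p\times p$ matrices by zeros. Integration in $y''$ gives

$$M(z+Tv+Te^A\mathbb B_p)=\int_{e^A\mathbb B+v}g. \tag{4}$$

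For a smooth positive $g$ on $\mathbb R^N$, a symmetric $A$ and a vector $v$, put

$$m(t)=\int_{e^{tA}\mathbb B+tv}g,\qquad \delta_g(A,v)=\frac{m'(0)^2}{m(0)}-m''(0)=-m(0)\,(\log m)''(0).$$

Theorems 1 and 2 will follow from the next two propositions, which are proved in Section 4.3. Matrix norms are Hilbert–Schmidt norms.

**Proposition 1.** *Let $g=e^{-U}$, with $U$ smooth and convex on $\mathbb R^N$. If $\int_{\mathbb S}Ay\,g=0$, then $\delta_g(A,v)\ge0$ for every $v$. Moreover $\delta_g(0,v)>0$ if $\nabla^2U(v,v)>0$ everywhere.*

**Proposition 2.** *Let $g$ be log-concave on $\mathbb R^N$ and let $\Omega$ be the interior of its support. Assume that $0\in\Omega$, that $\mathbb S\cap\Omega\ne\emptyset$, and that $\mathbb S\cap\partial\Omega$ has surface measure zero. Let $g_j$ be smooth, positive, log-concave and uniformly bounded, with $g_j\to g$ locally uniformly off $\partial\Omega$.*

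*(a) If $\int_{\mathbb S}Ay\,g_j=0$ and $\delta_{g_j}(A,v_j)\to0$ for some vectors $v_j$, then $\int_{\mathbb S}|Ay|^2g\ge\|A\|^2\int_{\mathbb B}g$.*

*(b) If $\int_{\mathbb S}\langle v,y\rangle g=0$ and $\delta_{g_j}(0,v)\to0$, then $\int_{\mathbb S}\langle v,y\rangle^2g=|v|^2\int_{\mathbb B}g$.*

### 4.2. Proofs of Theorems 1 and 2 and of Corollary 1

**Proof of Theorem 1.** Let $f_j(y)=e^{-|y|^2/j}(f*\gamma_j)(y)$, where $\gamma_j$ is the $\mathcal N(0,I_p/j)$ density. Then $f_j$ is smooth, $0<f_j\le f^*$, and $-\log f_j$ has a positive definite Hessian. Also $f_j\to f$ in $L^1$, and locally uniformly off the boundary of the support of $f$. The corresponding functions $M_j$ and $G_j$ therefore converge uniformly to $M$ and $G$.

By (4) and Proposition 1, $z\mapsto\log M_j(z+T\mathbb B_p)$ has a negative definite Hessian. It tends to $-\infty$ at infinity. So it has a unique maximizer $z_j(T)$, which is smooth in $T$ by the implicit function theorem.

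Put $T_t=Te^{tA}$ and $\ell_j(t)=\log G_j(T_t)$. Fix $t$, let $g_j$ be the lift of $f_j$ at $(z_j(T_t),T_t)$, and let $v_j=T_t^{-1}\frac d{dt}z_j(T_t)$. The gradient in $z$ vanishes at the maximizer. By (4), this means that $\int_{\mathbb S}y'g_j=0$, so $\int_{\mathbb S}Ay\,g_j=0$. It also means that the acceleration of the centre does not contribute to $\ell_j''(t)$. Hence

$$\ell_j''(t)=-\frac{\delta_{g_j}(A,v_j)}{G_j(T_t)}\le0. \tag{5}$$

Letting $j\to\infty$ proves the theorem. It also recovers the known fact that $z\mapsto M(z+T\mathbb B_p)$ is log-concave. ∎

Call $E$ **regular** if $0<M(E)<1$ and, for the lift $g$ of $f$ at $E$, the set $\mathbb S\cap\partial\Omega$ has surface measure zero. If $k>0$, every $E$ with $M(E)>0$ is regular, because the surface measure of $\mathbb S$ projects to an absolutely continuous measure on $\mathbb R^p$.

**Lemma 1.** *Let $E=z+T\mathbb B_p$ be optimal and regular, with lift $g$. Then $\mathbb S\cap\Omega\neq\emptyset$, $0\in\Omega$, and for some $\sigma$,*
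$$\int_{\mathbb S}y\,g=0,\qquad \int_{\mathbb S}y'y'^\top g=\sigma M(E)\,I_p.$$
*If $E$ is not flat, then $\sigma<1$.*

*Proof.* The connected open set $\Omega$ meets $\mathbb B$. It is not contained in $\mathbb B$, because it is unbounded if $k>0$ and because $M(E)<1$ if $k=0$. So it meets $\mathbb S$.

The function $g$ is bounded, and it is continuous at almost every point of $\mathbb S$. Polar coordinates and dominated convergence give $m'(0)=\int_{\mathbb S}\langle Ay+v,y\rangle g$. By optimality this vanishes whenever $\operatorname{tr}A=0$. Together with the symmetry in $y''$, this gives the two identities. The origin is then the barycentre of a measure carried by the open convex set $\Omega$, so $0\in\Omega$.

The function $\ell(s)=\log G(e^sT)-ps$ is concave by Theorem 1. By (F3), applied to $\log M(z+e^sT\mathbb B_p)-ps$, we have $\ell'(0)=p(\sigma-1)$. If $\sigma\ge1$, then

$$\log M(E)=\ell(0)\ge\lim_{s\to-\infty}\ell(s)=\log\Big(f^*|\det T|\int H_k\Big).$$

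This forces $f=f^*$ on $E$. ∎

**Proof of Theorem 2.** (i) Let $E=z+T\mathbb B_p$, and let $z_1+Te^A\mathbb B_p$, with $\operatorname{tr}A=0$, be a different optimal ellipsoid. No ellipsoid of this volume is flat, since it would give a larger value of $M$ than $E$.

*Case $A\ne0$.* By Theorem 1 and optimality, $\log G(T_t)$ is constant on $[0,1]$. The concave functions $\ell_j$ converge to it, so $\ell_j'(1/4)$ and $\ell_j'(3/4)$ tend to $0$. Thus $\int_{1/4}^{3/4}|\ell_j''|\to0$. Along a subsequence, $\ell_j''(t)\to0$ for almost every $t\in[1/4,3/4]$.

For each such $t$, the sequence $z_j(T_t)$ is bounded by (F1). Choose a limit point $z(t)$. Then $E_t=z(t)+T_t\mathbb B_p$ is optimal. These ellipsoids have different scatter matrices, so their boundaries meet pairwise in sets of surface measure zero. The boundary of the support of $f$ has $\sigma$-finite surface measure. Hence all but countably many of the $E_t$ are regular, even when $k=0$.

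Fix a regular $E_t$ and pass to a further subsequence with $z_j(T_t)\to z(t)$. By (5) and Lemma 1, Proposition 2(a) applies. It gives $\sigma\|A\|^2\ge\|A\|^2$, which contradicts $\sigma<1$.

*Case $A=0$.* Put $v=T^{-1}(z_1-z)\neq0$ and $E_t=E+tTv$. The functions $\log M_j(E_t)$ are concave, and their limit is constant on $[0,1]$. As before, we find $t$ such that $E_t$ is optimal and regular and $\delta_{g_j}(0,v)\to0$ along a subsequence, where $g_j$ is the lift of $f_j$ at $E_t$. Proposition 2(b) gives $\sigma=1$, again a contradiction.

(ii) For $k>2$ the kernel $H_k$ is of class $C^2$. So $M$ is of class $C^2$, and $M_j\to M$ in $C^2$ on compact sets of parameters. Suppose that the second derivative of $M$ is nonnegative in a direction $(v,A)\ne(0,0)$ with $\operatorname{tr}A=0$. The first derivative in this direction is zero.

If $A=0$, let $g_j$ be the lift of $f_j$ at $(z,T)$. If $A\ne0$, let it be the lift at $(z_j(T),T)$, and note that $z_j(T)\to z$ by (i). In both cases $\delta_{g_j}(A,v)$ is nonnegative by Proposition 1 and has a nonpositive limit. So it tends to $0$. Proposition 2 gives $\sigma\ge1$, contrary to Lemma 1.

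(iii) Let $E=z+T\mathbb B_p$ be stationary. A critical point of a log-concave function at which it is positive is a maximum, so $G(T)=M(E)$. If $\operatorname{tr}A=0$, then $\log M(z+Te^{tA}\mathbb B_p)$ has derivative zero at $t=0$. By Theorem 1 and (F3), $G(Te^A)\le G(T)$. We conclude by (F2). ∎

**Proof of Corollary 1.** No ellipsoid is flat under the assumption.

(a) A $\beta$-modal ellipsoid is optimal and has $M(E)=\beta$. Otherwise some ellipsoid of the same volume would have $M>\beta$ and could be shrunk. All $\beta$-modal ellipsoids have the same volume, so uniqueness follows from Theorem 2(i).

For $k\ge1$, a stationary $E'$ with $M(E')=\beta$ is optimal by Theorem 2(iii). Dilating the $\beta$-modal ellipsoid about its centre increases $M$ strictly. So $E'$ cannot have a larger volume, and it is therefore $\beta$-modal.

(b) Existence was recalled in Section 2. Let $E_0$ and $E_1$ solve (3). They are stationary for $k=1$, hence optimal for $k=1$. Write $E_i=\{q_i\le\rho_i\}$, where $q_i(y)=|S_i^{-1}(y-z_i)|^2$ and $\det S_i=1$. Put

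$$\Phi_i(\rho)=\mathbb E(\rho-q_i(Y))_+-\beta\rho=\rho\,M(\{q_i\le\rho\})-\beta\rho .$$

The derivative $\Phi_i'(\rho)=P(q_i\le\rho)-\beta$ is nondecreasing and vanishes at $\rho_i$. It is strictly increasing near $\rho_i$, because $\partial E_i$ meets the interior of the support of $f$. So $\rho_i$ is the unique minimizer of $\Phi_i$.

If $\rho_0\ne\rho_1$, the optimality of $E_1$ gives $\Phi_1(\rho_1)\ge\Phi_0(\rho_1)>\Phi_0(\rho_0)$. Exchanging the indices gives the opposite inequality. Hence $\rho_0=\rho_1$, and $E_0=E_1$ by Theorem 2(i). ∎

### 4.3. Proofs of the propositions

Let $g=e^{-U}$ with $U$ smooth and convex. Let $\mathbb B_r$ and $\mathbb S_r$ be the centred ball and sphere of radius $r$ in $\mathbb R^N$. The index $\tau$ denotes the component tangent to the sphere, and $\kappa=(N-1)/r-\partial_rU$.

For a smooth $\varphi$ on $\mathbb S_r$, put $\lambda=\int_{\mathbb S_r}\varphi g\big/\int_{\mathbb B_r}g$. The Neumann problem

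$$\Delta u-\langle\nabla U,\nabla u\rangle=\lambda\ \text{ in }\mathbb B_r,\qquad \partial_ru=\varphi\ \text{ on }\mathbb S_r \tag{6}$$

has a solution that is smooth on the closed ball. The weighted Reilly formula (Kolesnikov and Milman (2017), Theorem 1.1) states that

$$\lambda^2\!\int_{\mathbb B_r}\!g=\int_{\mathbb B_r}\!\big(\|\nabla^2u\|^2+\nabla^2U(\nabla u,\nabla u)\big)g+\int_{\mathbb S_r}\!\Big(\kappa\varphi^2-2\langle\nabla_\tau\varphi,\nabla_\tau u\rangle+\frac{|\nabla_\tau u|^2}r\Big)g. \tag{7}$$

Completing the square gives the inequality of Kolesnikov and Milman (2018):

$$\int_{\mathbb S_r}\kappa\varphi^2g\le r\int_{\mathbb S_r}|\nabla_\tau\varphi|^2g\qquad\text{whenever }\int_{\mathbb S_r}\varphi g=0. \tag{8}$$

For a smooth $h$ on $\mathbb B$, define the quadratic form

$$Q_g(h)=\int_{\mathbb B}|\nabla h|^2g-\min_{c}\int_{\mathbb S}(h-c)^2g.$$

For a vector field, $Q_g$ denotes the sum over the coordinates.

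The next lemma follows the radial integration of Cordero-Erausquin and Rotem (2023), who take $g$ even and $h$ odd. We remove the symmetry by subtracting a mean that depends on the radius.

**Lemma 2.** *Let $c(r)$ be the $g$-weighted mean of $h$ on $\mathbb S_r$, and let $h_0(y)=h(y)-c(|y|)$. Then*
$$Q_g(h)\ge\int_{\mathbb B}\Big(\partial_rh-\frac{h_0}{|y|}\Big)^2g\ \ge 0.$$

*Proof.* Put $I(r)=r^{-1}\int_{\mathbb S_r}h_0^2g$, so that $I(0+)=0$. We have

$$I'(r)=\int_{\mathbb S_r}\Big(\frac{\kappa h_0^2}r+\frac{2h_0(\partial_rh-c'(r))}r-\frac{h_0^2}{r^2}\Big)g.$$

Since $\int_{\mathbb S_r}h_0g=0$, the term containing $c'(r)$ vanishes, and (8) applies to $h_0$. Therefore

$$I'(r)\le\int_{\mathbb S_r}\Big(|\nabla h|^2-\big(\partial_rh-h_0/r\big)^2\Big)g.$$

It remains to integrate over $r\in(0,1)$. ∎

**Lemma 3.** *On $\mathbb S$, put $a=Ay$ and $\varphi=\langle Ay+v,y\rangle$. Then*
$$m'(0)=\int_{\mathbb S}\varphi g,\qquad m''(0)=\int_{\mathbb S}\big(\kappa\varphi^2-|\nabla_\tau\varphi|^2+|a_\tau|^2+|a|^2\big)g.$$

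*Proof.* The set $e^{tA}\mathbb B+tv$ moves with the velocity field $V_t(y)=A(y-tv)+v$. So $m'(t)$ is the integral of $\operatorname{div}(gV_t)$ over this set. With $V=V_0$, we obtain the first formula and

$$m''(0)=\int_{\mathbb S}\varphi\operatorname{div}(gV)-\int_{\mathbb S}\langle a,v\rangle g.$$

On $\mathbb S$ we have $\operatorname{div}(gV)=\operatorname{div}_{\mathbb S}(gV_\tau)+(\kappa\varphi+\langle a,y\rangle)g$. Integration by parts on $\mathbb S$ gives

$$m''(0)=\int_{\mathbb S}\big(\kappa\varphi^2-\langle\nabla_\tau\varphi,V_\tau\rangle+\varphi\langle a,y\rangle-\langle a,v\rangle\big)g.$$

Now substitute $\nabla_\tau\varphi=V_\tau+a_\tau$ and $\varphi\langle a,y\rangle=|a|^2+\langle a,v\rangle-\langle a_\tau,V_\tau\rangle$. ∎

**Proof of Proposition 1.** We use the $L^2$ method of Cordero-Erausquin *et al.* (2004), in the boundary form of Kolesnikov and Milman (2018). Let $u$ solve (6) with $r=1$ and $\varphi$ as in Lemma 3, so that $\lambda=m'(0)/m(0)$. Put

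$$F=\nabla u-v\ \text{ on }\mathbb B,\qquad R=F-Ay\ \text{ on }\mathbb S.$$

By the boundary condition, $R$ is tangent to $\mathbb S$, and $\nabla_\tau\varphi-\nabla_\tau u=a_\tau-R$. Subtracting the formula for $m''(0)$ from (7), we get

$$\delta_g(A,v)=\int_{\mathbb B}\big(\|\nabla F\|^2+\nabla^2U(\nabla u,\nabla u)\big)g+\int_{\mathbb S}\big(|R|^2-2\langle a,R\rangle-|a|^2\big)g. \tag{9}$$

The centring condition $\int_{\mathbb S}a\,g=0$ enters here. For every constant vector $c$ it gives

$$\int_{\mathbb S}|F-c|^2g=\int_{\mathbb S}\big(|a|^2+2\langle a,R\rangle+|R-c|^2\big)g\ge\int_{\mathbb S}\big(|a|^2+2\langle a,R\rangle\big)g.$$

Hence

$$\delta_g(A,v)\ge Q_g(F)+\int_{\mathbb S}|F-Ay|^2g, \tag{10}$$

which is nonnegative by Lemma 2.

If $A=0$, every term in (9) is nonnegative. So $\delta_g(0,v)=0$ forces $F=0$, that is $\nabla u=v$, and then $\nabla^2U(v,v)=0$ on $\mathbb B$. ∎

**Proof of Proposition 2.** Let $u_j$, $\lambda_j$ and $F_j$ be associated with $g_j$ as in the preceding proof.

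*Step 1: a uniform bound.* A log-concave probability $\mu$ on $\mathbb B$ satisfies $\operatorname{Var}_\mu h\le C\int|\nabla h|^2d\mu$, with a universal $C$ (Bobkov (1999)). Let $\bar h$ be the $g_j$-weighted mean of $h$ on $\mathbb B$. Near a fixed point of $\mathbb S\cap\Omega$, the $g_j$ are bounded below for large $j$. The trace theorem then bounds the integral of $(h-\bar h)^2$ over a fixed cap of $\mathbb S$ by $C\int_{\mathbb B}|\nabla h|^2g_j$. This controls $\bar h$ by the values of $h$ on the cap. So, for large $j$ and all smooth $h$,

$$\int_{\mathbb B}h^2g_j\le C\Big(\int_{\mathbb B}|\nabla h|^2g_j+\int_{\mathbb S}h^2g_j\Big). \tag{11}$$

*Step 2: proof of (b).* By (9) with $A=0$ and by (11), $\int_{\mathbb B}|F_j|^2g_j\to0$. Also $\lambda_j\to0$, since $g_j\to g$ boundedly and almost everywhere on $\mathbb S$. Multiply (6) by $\langle v,y\rangle g_j$ and integrate by parts:

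$$\int_{\mathbb B}\langle F_j+v,v\rangle g_j+\lambda_j\int_{\mathbb B}\langle v,y\rangle g_j=\int_{\mathbb S}\langle v,y\rangle^2g_j.$$

Passing to the limit gives (b).

*Step 3: a limiting field for (a).* By (10), $Q_{g_j}(F_j)\to0$ and $\int_{\mathbb S}|F_j-Ay|^2g_j\to0$. In particular,

$$\limsup_j\int_{\mathbb B}\|\nabla F_j\|^2g_j\le\int_{\mathbb S}|Ay|^2g.$$

Exhaust $\Omega$ by increasing bounded open convex sets $\Omega_l$ whose closures lie in $\Omega$. Choose them to contain $0$ and a fixed point of $\mathbb S\cap\Omega$, and put $O_l=\Omega_l\cap\operatorname{int}\mathbb B$.

By (11), $(F_j)$ is bounded in each $H^1(O_l)$. A subsequence converges weakly in all these spaces to a field $F$. The Jacobian of $F$ is symmetric, and its trace on $\mathbb S\cap\Omega$ is $Ay$. By lower semicontinuity,

$$\int_{\mathbb B\cap\Omega}\|\nabla F\|^2g\le\int_{\mathbb S}|Ay|^2g.$$

It therefore suffices to prove that $F(y)=Ay$ on $\mathbb B\cap\Omega$.

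*Step 4: $F$ is homogeneous.* By Lemma 2, $F_j-|y|\partial_rF_j$ differs from a radial function by a term that tends to $0$ in $L^2(O_l)$. The radial functions form a weakly closed subspace. Hence

$$F-|y|\,\partial_rF=c(|y|)\quad\text{on }\mathbb B\cap\Omega.$$

The vector function $c$ is locally square integrable on $(0,1]$, because $O_1$ contains the open sector spanned by a cap of $\mathbb S$.

Put $b(r)=r\int_r^1c(s)s^{-2}ds$. Then $b-rb'=c$ and $b(1)=0$. So $F-b(|y|)$ is positively homogeneous of degree one on the convex set $\mathbb B\cap\Omega$. By the trace condition,

$$F(r\omega)=rA\omega+b(r)\qquad(0<r<1,\ \omega\in\mathbb S\cap\Omega).$$

On this sector, $\nabla F=A+b'(r)\omega^\top$ is symmetric. For almost every $r$, the vector $b'(r)$ is thus parallel to almost every $\omega$ in a nonempty open subset of $\mathbb S$. Since $N\ge2$, it follows that $b'=0$, and so $b=0$. Thus $F$ is homogeneous of degree one. We extend it to $\mathbb R^N$ by homogeneity, which is possible because $0\in\Omega$.

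*Step 5: $F$ is linear.* Let $\chi$ be smooth with compact support in $O_1$, and let $F^i$ denote the $i$-th coordinate. The form $Q_{g_j}$ is nonnegative, so the Cauchy–Schwarz inequality gives

$$\Big|\int\langle\nabla F_j^i,\nabla\chi\rangle g_j\Big|^2\le Q_{g_j}(F_j^i)\,Q_{g_j}(\chi)\to0.$$

Hence $\int\langle\nabla F^i,\nabla\chi\rangle g=0$.

Apply this to $\chi(\cdot/\epsilon)$, for any $\chi\in C_c^\infty(\mathbb R^N)$ and small $\epsilon$. Since $\nabla F$ is homogeneous of degree zero, we get $\int\langle\nabla F^i,\nabla\chi\rangle(y)\,g(\epsilon y)\,dy=0$. The function $g$ is continuous and positive at $0$. Letting $\epsilon\to0$ shows that $F^i$ is weakly harmonic on $\mathbb R^N$, hence smooth.

A smooth function that is homogeneous of degree one is linear. Since $F=Ay$ on an open sector, $F=Ay$ everywhere. ∎

### 4.4. Proof of Theorem 3

Take $P=P_x$. Let $\mathcal C$ be the class of sets $E\cap\{q>0\}$, where $E$ is an ellipsoid and $q$ is a polynomial of degree at most $2k$. This is an affine invariant Vapnik–Chervonenkis class. For a probability $P'$, put

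$$D(P')=\sup_{S\in\mathcal C}|P'(S)-P(S)|.$$

Integration over level sets gives $|M_{P'}-M|\le D(P')$. The first and second derivatives of $H_k(T^{-1}(y-z))$ in the parameters are polynomials in $y$ of degree at most $2k$, multiplied by $\mathbb 1_E$. So, on compact sets of parameters, the derivatives of $M_{P'}-M$ up to order two are bounded by $CD(P')$.

The theorem rests on two lemmas.

**Lemma 4.** *Under (H1)–(H4), $D(\widehat P_x)\le\varepsilon_n+Ca_n^\nu+C\big(\log n/(n\phi_x(a_n))\big)^{1/2}$ a.co.*

*Proof.* The outliers contribute at most $\varepsilon_n$. By (H2), $\sum_iw_iP_{X_i}$ differs from $P_x$ by at most $Ca_n^\nu$ on every set. It remains to bound

$$\xi=\sup_{S\in\mathcal C}\Big|\sum_iw_i\big(\mathbb 1_S(Y_i)-P_{X_i}(S)\big)\Big|.$$

Condition on the $X_i$ and put $s_n^2=\log n\sum_iw_i^2$. Symmetrization and Sauer's lemma bound the conditional mean of $\xi$ by $Cs_n$. By the bounded differences inequality, $\xi$ exceeds this mean by more than $s_n$ with probability at most $n^{-2}$.

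By Chernoff's bound, at least $n\phi_x(a_n)/2$ weights are positive, except with probability $\exp(-n\phi_x(a_n)/8)$. This is summable by (H4). On that event, (H3) gives $\sum_iw_i^2\le C/(n\phi_x(a_n))$. ∎

**Lemma 5.** *For each $\beta\in(0,1)$ there is $\eta_0>0$ such that every probability $P'$ with $D=D(P')\le\eta_0$ has exactly one $\beta$-modal ellipsoid. Its parameters are within $CD$ of those of $P$.*

*Proof.* After an affine change of variables, the $\beta$-modal ellipsoid of $P$ is $\mathbb B_p$. Parametrize the ellipsoids as $v+e^se^A\mathbb B_p$, with $\zeta=(v,A)$, $A$ symmetric and $\operatorname{tr}A=0$. Near $(\zeta,s)=(0,0)$ we have $\partial_sM\ge C'$. By Theorem 2(ii), the Hessian in $\zeta$ is uniformly negative definite there.

For a suitable $C_1$ and small $D$, we have $M_{P'}(0,C_1D)\ge\beta$. Problem (1) for $P'$ can therefore be restricted to

$$\{(\zeta,s):\ M(\zeta,s)\ge\beta-D,\ s\le C_1D\}.$$

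These sets are compact by (F1). By Corollary 1(a), they shrink to $(0,0)$ as $D\downarrow0$. So a solution $(\zeta',s')$ exists, and all solutions are close to $(0,0)$.

The point $\zeta'$ maximizes $M_{P'}(\cdot,s')$, since otherwise $s'$ could be decreased. For small $D$, this function is strictly concave on a fixed ball around $0$. All solutions have the same $s'$, so the solution is unique.

If $s'<0$, then

$$\beta\ge M(\zeta',0)\ge M(\zeta',s')+C'|s'|\ge\beta-D+C'|s'|.$$

Thus $|s'|\le CD$ in all cases. From $\nabla_\zeta M_{P'}(\zeta',s')=0$ we get $|\nabla_\zeta M(\zeta',0)|\le CD$. Since $\nabla_\zeta M(0,0)=0$ and the Hessian is negative definite, $|\zeta'|\le CD$. ∎

Part (i) follows from Lemmas 4 and 5, with $\varepsilon_0=\eta_0/2$.

For (ii), Lemma 4 gives $D(\widehat P_x)\le\eta$ a.co., for some $\eta<\min(\beta,1-\beta)$. A fixed large ball has $M\ge\beta+\eta$ and is therefore feasible for $\widehat P_x$. Every feasible ellipsoid has $M\ge\beta-\eta>0$. Existence and boundedness follow from (F1) and the continuity of $M_{\widehat P_x}$.

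For (iii), write $M(E)=c\operatorname{vol}(E)\bar f(E)$, where $c$ depends only on $p$ and $k$, and $\bar f(E)$ is the average of $f$ with weight $H_k(T^{-1}(\cdot-z))$. Let $E'$ be $\beta$-modal for a law $P'$, where $\beta\to0$ and $D=D(P')=o(\beta)$. It exists by the argument for (ii).

Fix a small $\eta>0$. All small balls around a suitable point have $\bar f\ge(1-\eta)f^*$, and the one with $M=\beta+D$ is feasible for $P'$. Since $M(E')\ge\beta-D$, we eventually have

$$\bar f(E')\ge\frac{\beta-D}{\beta+D}(1-\eta)f^*\ge(1-2\eta)f^*.$$

By Markov's inequality, the convex set $L_\eta=\{f\ge(1-5\eta)f^*\}$ carries at least $3/5$ of the weight. The weight is symmetric about the centre of $E'$. So $L_\eta$ contains two symmetric points, and hence the centre.

The compact sets $L_\eta$ shrink to $\theta(x)$ as $\eta\downarrow0$. Taking $P'=P_x$ gives the first claim. Taking $P'=\widehat P_x$ and using Lemma 4 gives the second. ∎

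## 5. Some examples

Corollary 1 applies to the multivariate skew-normal laws and to the Dirichlet laws with parameters greater than one. It also applies to invertible affine images of vectors with independent Gumbel coordinates, or gamma coordinates of shape at least one.

Log-concavity cannot be replaced by convexity of the level sets. Take $k=0$ and $f(y)\propto\max(2-|y|,1)\mathbb 1_{\{|y|\le3\}}$. This density has a unique mode, yet every ellipsoid between $\mathbb B_p$ and $3\mathbb B_p$ is optimal. Tatsuoka and Tyler (2000) give strictly unimodal examples.

The maximum over $z$ cannot be dropped from Theorem 1. Suppose that $f(y)\propto e^{y_1}$ near the origin. For small $r$, $M(r\mathbb B_p)$ is a power series in $r$ with nonnegative coefficients, infinitely many of them positive. Its logarithm is then strictly convex in $\log r$.

## 6. Discussion and Comments

### 6.1. On the features of the estimation method

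**Feature 1: Robustness and accuracy without symmetry.** At a fixed level $\beta$, the conditional biweight estimator has the usual rate of functional kernel regression, and the exponent does not depend on $p$. It stays bounded while the outlying responses carry a weight below $\min(\beta,1-\beta)$. Lowering $\beta$ brings the target closer to the mode in the limit, and lowers this guarantee. The guarantee concerns the share of the kernel weight at $x$, not the share of the whole sample.

**Feature 2: No spurious solutions at the population level.** S-estimators and the MCD are usually computed by iterating (2) or (3) from many starting points. Under the assumption of Corollary 1, the population iterations have a single fixed point. By Lemma 5, the global biweight solution also remains unique for every law close enough to such a density, whether or not that law is log-concave or has light tails. We make no claim about the local solutions of the sample equations.

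### 6.2. Some future tracks

Three questions remain open here. The first is uniqueness for skewed heavy-tailed families, such as the skew-$t$ laws or the Lévy noise simulated by Azzi *et al.* (2022), for which the term $\nabla^2U$ in (9) has no sign. The second concerns kernels that are not log-concave. A natural one is $|y|^{-1}$, which arises when one differentiates the geometric quantile, and our proof does not cover it. The third is the rate of $\widehat\theta_{\beta_n}(x)$ as an estimator of the mode, together with a data-driven choice of $\beta_n$.
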